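# WORST-CASE LONG-RUN ERROR OF PERCEPTRON ALGORITHMS FOR THE CLASSIFICATION OF NON-SEPARABLE GAUSSIAN INPUT VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two equally likely normal populations with opposite means and an arbitrary common covariance matrix. In every dimension and for every learning rate, the long-run mistake frequency of the standard perceptron is less than $\sqrt e$ times the Bayes error. The same bound holds for the stationary error of the normalized perceptron in the limit of vanishing learning rate, provided that the inputs are two-dimensional or the mean is orthogonal to a direction of least variance. We construct examples showing that $\sqrt e$ cannot be lowered in either statement. We also construct two-dimensional log-concave inputs, arbitrarily close to normal ones in total variation, for which the optimal error is arbitrarily small while the limiting error of the normalized perceptron is arbitrarily close to one.

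2020 Mathematics Subject Classification: 60J05, 62H30, 62L20, 60F10.

Keywords and phrases: perceptron, non-separable populations, Bayes error, stationary distribution, small learning rate.

## 1. Introduction

The perceptron of Rosenblatt [4] classifies an input vector by the sign of its inner product with a weight vector, and corrects the weight vector after each mistake. When the two populations overlap, the corrections never stop. We want to know how often the network is then wrong in the long run.

As usual, we change the sign of the inputs from one population. This gives i.i.d. copies $Z_1,Z_2,\dots$ of a random vector $Z$ in $R^k$, $k\ge2$, and a weight vector $w$ has error $\mathrm{err}(w)=P(w\cdot Z\le0)$. Write $I_n=1_{\{W_{n-1}\cdot Z_n\le 0\}}$, so that $M_n=I_1+\dots+I_n$ counts the mistakes. The *standard algorithm* with learning rate $\eta>0$ is

$$W_n=W_{n-1}+\eta Z_nI_n,\qquad W_0\neq0. \tag{1.1}$$

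The *normalized algorithm* of Burton et al. [12] runs on the unit sphere $S^{k-1}$:

$$W_n=\frac{W_{n-1}+\eta Z_nI_n}{\|W_{n-1}+\eta Z_nI_n\|}. \tag{1.2}$$

Venema [13] studied (1.2) for $Z\sim N_2(m,\mathrm{Id})$ and obtained geometric convergence to a stationary distribution $\mu^\eta$. That paper reports simulations in which (1.2) is more stable than (1.1), and conjectures that $\mu^\eta$ tends to the point mass at the optimal weight vector as $\eta\to0$. We ask how far this picture extends beyond the identity covariance matrix.

Let the populations be $N_k(m,\Sigma)$ and $N_k(-m,\Sigma)$ with equal probabilities, where $m\ne0$ and $\Sigma$ is positive definite. Then $Z\sim N_k(m,\Sigma)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Bayes error is $\Phi(-a)$, where $a^2=m^T\Sigma^{-1}m$, and it is attained by the unit vector $w^*$ in the direction of $\Sigma^{-1}m$. Put $h(t)=\varphi(t)/\Phi(-t)$, and define $t_a$ and $R(a)$ by

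$$t_a\,h(t_a)=a^2,\qquad R(a)=\Phi(-t_a). \tag{1.3}$$

The ratio $R(a)/\Phi(-a)$ is less than $\sqrt e$ and tends to $\sqrt e$ as $a\to\infty$.

In Section 2, we show that for $a\ge1/2$ the worst long-run mistake frequency of (1.1), over all dimensions and covariance matrices, is exactly $R(a)$. The factor $\sqrt e$ is valid for all $a>0$. In Section 3, we show that $R(a)$ is also the worst limiting stationary error of (1.2) as $\eta\to0$, when $k=2$ or $m$ is orthogonal to a direction of least variance. Under the same assumption, we determine exactly when the limit is the optimal vector. In Section 4, we show that an arbitrarily small log-concave skewing of suitable normal inputs in $R^2$ moves the limit from $w^*$ to $-w^*$.

For (1.1), the best general guarantee that we know is the hinge loss bound, see Gentile [3] and Mohri and Rostamizadeh [10]. For normal inputs it gives the factor $e$ and no smaller one (Remark 2.3). Suboptimality of mistake-driven learning has been observed in models from statistical physics, by Barkai et al. [11] for the perceptron and by Biehl et al. [8] for a prototype rule on high-dimensional Gaussian clusters.

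For constant-step algorithms such as (1.2), Fort and Pagès [5] give conditions under which stationary distributions concentrate on equilibria and avoid unstable ones. Arguments of that kind are enough for the isotropic case. For general $\Sigma$, however, even $-w^*$ can be a stable equilibrium. The choice between stable equilibria is governed by large deviations (Freidlin and Wentzell [9]), and Azizian et al. [14] show that stochastic gradient descent need not choose the global minimum of its loss. Our main task for (1.2) is to decide which equilibrium is chosen.

## 2. The Worst-Case Error of the Standard Perceptron Weight Process

For $Z\sim N_k(m,\Sigma)$ and $w\neq0$, write

$$\sigma=\sigma(w)=\sqrt{w^T\Sigma w},\qquad t=t(w)=\frac{m\cdot w}{\sigma}\in[-a,a].$$

Regression of $Z$ on $w\cdot Z$ gives

$$\mathrm{err}(w)=\Phi(-t),\qquad E[Z;\,w\cdot Z\le0]=\Phi(-t)\,m-\frac{\varphi(t)}{\sigma}\,\Sigma w. \tag{2.1}$$

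We use the classical facts that $h(t)>\max(t,0)$, that $h'=h\,(h-t)\in(0,1)$, and that $t(h(t)-t)\to1$ as $t\to\infty$. They show that (1.3) has a unique solution, with $0<t_a<a$.

**Lemma 2.1.** *We have $1<R(a)/\Phi(-a)<\sqrt e$ for all $a>0$, and this ratio tends to $\sqrt e$ as $a\to\infty$.*

**Proof.** Put $t=t_a$ and $d=h(t)-t$. Then $a^2=t(t+d)$, so $a-t\le d/2$. Also,

$$\log\frac{R(a)}{\Phi(-a)}=\int_t^ah(x)\,dx=\frac{td}{2}+\int_t^a(h(x)-x)\,dx .$$

The last integrand lies in $(0,d]$. Hence the logarithm lies between $td/2$ and $(td+d^2)/2=h'(t)/2<1/2$. As $a\to\infty$, we have $t\to\infty$ and $td\to1$. □

Now let $Z$ have any density with $E\|Z\|^2<\infty$. At a mistake, $W_{n-1}\cdot Z_n\le0$. Therefore (1.1) satisfies $\|W_n\|^2\le\|W_0\|^2+\eta^2\sum_{j\le n}\|Z_j\|^2$, and so

$$\frac{W_n}{n}\to0\quad\text{and}\quad\frac1n\sum_{j\le n}Z_jI_j\to0\qquad\text{a.s.} \tag{2.2}$$

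We first record what the hinge loss argument of [3, 10] gives.

**Proposition 2.2.** *If $Z$ has a positive log-concave density and $w\ne0$, then algorithm (1.1) satisfies $\limsup M_n/n\le e\cdot\mathrm{err}(w)$ a.s.*

**Proof.** For every vector $v$, we have $I_j\le(1-v\cdot Z_j)^++v\cdot Z_jI_j$. By (2.2),

$$\limsup M_n/n\le E(1-v\cdot Z)^+\qquad\text{a.s.} \tag{2.3}$$

The distribution function $F$ of $w\cdot Z$ is strictly increasing and log-concave (Prékopa [2]). Hence there is $r>0$ such that $F(x)\le F(0)e^{x/r}$ for all $x$. For $v=w/r$, the right side of (2.3) equals $r^{-1}\int_{-\infty}^rF(x)\,dx\le eF(0)$. □

**Remark 2.3.** For normal inputs, (2.3) cannot give a constant below $e$. Let $h(c)=a$ and $B=\{m^T\Sigma^{-1}(Z-m)\le-ac\}$. Then $E[Z;B]=0$, so $E(1-v\cdot Z)^+\ge P(B)=\Phi(-c)$ for all $v$. Moreover, $\log(\Phi(-c)/\Phi(-a))\ge h(c)(a-c)=h'(c)$, which tends to $1$ as $a\to\infty$.

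**Theorem 2.4.** *Let $Z\sim N_k(m,\Sigma)$, and let $\{W_n,n\ge0\}$ be generated by (1.1).*

*(i) Almost surely, $\limsup M_n/n\le R(a)$ if $a\ge1/2$, and $\limsup M_n/n\le1/2$ if $a<1/2$. In both cases,*

$$\limsup M_n/n<\sqrt e\,\Phi(-a).$$

*(ii) For all $a>0$ and $\varepsilon>0$, there are $k,m,\Sigma$ with $m^T\Sigma^{-1}m=a^2$ such that $\liminf M_n/n\ge R(a)-\varepsilon$ a.s., for every $\eta$ and $W_0$.*

*In particular, the constant $\sqrt e$ is best possible.*

**Proof.** We repeatedly use that averages of martingale differences with bounded second moments tend to zero a.s.

(i) Define

$$g(t)=a^2\Phi(-t)-t\varphi(t)=\Phi(-t)\big(a^2-th(t)\big),$$

and put $T_j=t(W_{j-1})$. By (2.1), the conditional mean of $m^T\Sigma^{-1}Z_jI_j$ given the past is $g(T_j)$. Thus (2.2) gives $n^{-1}\sum_{j\le n}g(T_j)\to0$. Likewise, $M_n/n-n^{-1}\sum_{j\le n}\Phi(-T_j)\to0$. For any $c\in(0,a]$, it follows that

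$$\limsup\frac{M_n}{n}\le\max_{|t|\le a}F_c(t),\qquad F_c(t)=\Phi(-t)-\frac{g(t)}{1+a^2-c^2}.$$

Since $g'(t)=-(1+a^2-t^2)\varphi(t)$, we get

$$F_c'(t)=\frac{(c^2-t^2)\varphi(t)}{1+a^2-c^2}.$$

So the maximum is attained at $c$ or at $-a$. If $a\le2c$, it is attained at $c$, because

$$\int_{-a}^c(c^2-t^2)\varphi(t)\,dt\ge\varphi(c)\int_{-a}^c(c^2-t^2)\,dt\ge\varphi(c)\int_{-2c}^c(c^2-t^2)\,dt=0.$$

Suppose that $a\ge1/2$. Since $h(1/4)=0.963\ldots<1$, we have $t_a>1/4$. As $h(t)-t$ decreases, $h(t_a)<t_a+3/4<4t_a$, and so $a<2t_a$. The choice $c=t_a$ gives the bound $F_c(c)=R(a)$.

If $a<1/2$, the choice $c=a$ gives the bound

$$F_a(a)\le\frac{1-a^2}{2}+\frac23a^3\varphi(0)<\frac12 .$$

The last assertion of (i) follows from Lemma 2.1 and $\sqrt e\,\Phi(-1/2)=0.508\ldots>1/2$.

(ii) Dividing the weights by $\eta$, we may assume that $\eta=1$. Take $k$ large, and put

$$\kappa=k^{-3/4},\qquad B=k^{1/8},\qquad Z=(a+G_0,\sqrt\kappa\,G),$$

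where $(G_0,G)$ is standard normal in $R\times R^{k-1}$. For $w=(x,y)$, let $\rho=\sqrt\kappa\,\|y\|$. Then $\sigma^2=x^2+\rho^2$ and $t=ax/\sigma$.

Write $E\Delta\Gamma$ for the expected one-step increment of a function $\Gamma$ from the state $w$. If $\Gamma$ is Lipschitz, then by (2.2) the time average of $E\Delta\Gamma$ along the process tends to zero a.s. We apply this twice.

First take $\Gamma=\min(\rho^2,2B^2)$. A mistake replaces $\rho^2$ by $(\rho+\kappa N)^2+\kappa^2S$. Here $N$ is the component of $G$ along $y$ (along any direction if $y=0$), and $S\sim\chi^2_{k-2}$ is independent of $N$ and of the mistake. The map $r\mapsto\min(r^2+\kappa^2S,2B^2)$ is $3B$-Lipschitz. So the increment at a mistake is at least

$$1_{\{\rho\le B\}}\min(\kappa^2S,B^2)-3B\kappa|N|.$$

A mistake has probability at least $\Phi(-a)$. Hence, for large $k$,

$$E\Delta\Gamma\ge\tfrac12\Phi(-a)\kappa^2k\,1_{\{\rho\le B\}}-3B\kappa .$$

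The upper long-run frequency of $\{\rho\le B\}$ is therefore at most $6k^{-1/8}/\Phi(-a)$.

Next put $\gamma=t_a/\sqrt{a^2-t_a^2}$ and

$$D=x-\gamma\rho=\sigma\,d(t),\qquad d(t)=\frac{t-\gamma\sqrt{a^2-t^2}}{a}.$$

Both $d(t)$ and $-g(t)$ have the sign of $t-t_a$. We have $E\Delta x=g(t)/a$ by (2.1), and $E(\Delta\rho)^2\le\kappa^2k=k^{-1/2}$. Take $\Gamma=\sqrt{D^2+B^2}$, whose second derivative in $D$ is at most $1/B$. Then

$$E\Delta\Gamma\le-\frac{|D|\,|g(t)|}{a\sqrt{D^2+B^2}}+\gamma k^{-1/4}+\frac CB,$$

where $C$ depends only on $a$.

If $\rho>B$ and $|t-t_a|\ge\varepsilon/2$, then $|D|\ge B|d(t)|$, so the first term is at most a negative constant depending only on $a$ and $\varepsilon$. This event therefore also has upper frequency $O(k^{-1/8})$. Thus $|T_j-t_a|<\varepsilon/2$ outside a set of times of upper frequency $O(k^{-1/8})$, and

$$\liminf M_n/n\ge R(a)-\varepsilon/2-O(k^{-1/8}).$$

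This proves (ii). The optimality of $\sqrt e$ follows from Lemma 2.1. □

## 3. The Limiting Error of the Normalized Perceptron Weight Process

We now consider algorithm (1.2). We assume that

$$Z\text{ has a positive continuous density, and }Ee^{r\|Z\|}<\infty\text{ for all }r. \tag{3.1}$$

The density of $w+\eta Z$ on the open unit ball is bounded away from zero, uniformly in $w\in S^{k-1}$. Moreover, $\|w+\eta Z\|<1$ forces $w\cdot Z<0$. So the transition probabilities dominate a fixed positive multiple of the uniform distribution. By Doeblin's theorem (Doob [7]), which is also the tool used in [13], there is a unique stationary distribution $\mu^\eta$, and it is approached geometrically fast. We study the *stationary error*

$$\mathcal E(\eta)=\int\mathrm{err}(w)\,d\mu^\eta(w).$$

Let $\Pi_w$ be the orthogonal projection onto $w^\perp$. One step from $W_0=w$ with input $Z$ satisfies

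$$\|W_1-w\|\le2\eta\|Z\|,\qquad\big\|W_1-w-\eta\,\Pi_wZ\,1_{\{w\cdot Z\le0\}}\big\|\le C\eta^2\|Z\|^2, \tag{3.2}$$

with an absolute constant $C$. The first bound is the triangle inequality. The second follows from Taylor's formula if $\eta\|Z\|\le1/2$, and from the first bound otherwise.

**Definition 3.1.** The *loss* is $L(w)=E(w\cdot Z)^-$. The *drift* is $b(w)=\Pi_wE[Z;\,w\cdot Z\le0]$, which is minus the gradient of $L$ on the sphere. A zero of $b$ is an *equilibrium*.

For normal inputs, $L(w)=\Psi(m\cdot w,\sigma)$, where $\Psi(x,\sigma)=E(x+\sigma G_0)^-$ and $G_0\sim N(0,1)$. The function $\Psi$ is smooth and convex for $\sigma>0$, with partial derivatives $-\Phi(-t)$ and $\varphi(t)$. By (2.1),

$$b(w)=\Phi(-t)\,m-\frac{\varphi(t)}{\sigma}\big(\Sigma w-\lambda(w)w\big),\qquad\lambda(w)=\sigma^2\Big(1-\frac{t}{h(t)}\Big)>0. \tag{3.3}$$

By (3.2), $E\Delta L=-\eta\|b\|^2+O(\eta^2)$ uniformly on the sphere. Integrating against $\mu^\eta$ gives

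$$\int\|b\|^2\,d\mu^\eta=O(\eta). \tag{3.4}$$

So a compact set without equilibria has vanishing mass as $\eta\to0$.

Let $\lambda_1$ be the least eigenvalue of $\Sigma$, and define

$$\mathcal G=\{v\in S^{k-1}:b(v)=0,\ \lambda(v)\le\lambda_1\}.$$

The first assertion of the next lemma is an analogue of the optimality condition for trust region problems (Moré and Sorensen [6]).

**Lemma 3.2.** *Let $Z\sim N_k(m,\Sigma)$ and $v\in\mathcal G$. Then $\mathcal G$ is the set of minimizers of $L$ on the sphere. The function $t$ is constant on $\mathcal G$, and $t(v)\ge t_a$. If $\lambda(v)<\lambda_1$, then $\mathcal G=\{v\}$.*

**Proof.** Let $\sigma,t,\lambda$ refer to $v$. The matrix $A=\Sigma-\lambda\,\mathrm{Id}$ is positive semidefinite, and (3.3) gives $m=(h(t)/\sigma)Av$.

For a unit vector $w$, we have $\sigma(w)^2=\lambda+w^TAw$. The Cauchy-Schwarz inequality gives $\sigma\,\sigma(w)\ge\lambda+v^TAw$, that is,

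$$\sigma(w)-\sigma\ge v^TA(w-v)/\sigma .$$

Since $\lambda>0$, equality requires $Aw=Av$. By convexity of $\Psi$,

$$L(w)-L(v)\ge-\Phi(-t)\,m\cdot(w-v)+\varphi(t)(\sigma(w)-\sigma)\ge-b(v)\cdot(w-v)=0.$$

So every point of $\mathcal G$ is a minimizer, and every minimizer $w$ satisfies $Aw=Av$. This equation implies $\sigma(w)=\sigma$ and $m\cdot w=m\cdot v$. Hence $t(w)=t$, $\lambda(w)=\lambda$ and $w\in\mathcal G$. If $A$ is invertible, then $w=v$.

Finally, $A\Sigma^{-1}A\le A$, and so

$$a^2=\frac{h(t)^2}{\sigma^2}\,v^TA\Sigma^{-1}Av\le\frac{h(t)^2}{\sigma^2}\,v^TAv=t\,h(t).$$

This gives $t\ge t_a$. □

We have to show that $\mu^\eta$ *concentrates* on $\mathcal G$, meaning that every neighborhood of $\mathcal G$ has mass tending to one as $\eta\to0$. In the following case, all other equilibria are unstable.

**Lemma 3.3.** *Let $Z\sim N_k(m,\Sigma)$. Suppose that $\Sigma v_1=\lambda_1v_1$ and $m\cdot v_1=0$ for some unit vector $v_1$. Then $\mathcal G$ is nonempty and $\mu^\eta$ concentrates on $\mathcal G$.*

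**Proof.** Put $x=v_1\cdot w$ and

$$\alpha(w)=\frac{\varphi(t)}{\sigma}(\lambda(w)-\lambda_1),\qquad\beta(w)=E[(v_1\cdot\Pi_wZ)^2;\,w\cdot Z\le0].$$

By (3.3), $v_1\cdot b(w)=\alpha(w)x$.

Let $\chi=\chi_0\circ L$, where $\chi_0\ge0$ is smooth and nondecreasing. Suppose that the support of $\chi$ is disjoint from $\mathcal G$. We claim that $\int\chi\,d\mu^\eta\to0$.

At each equilibrium in this support we have $\alpha>0$, hence $x=0$, and hence $\beta>0$. These equilibria form a compact set. So they have an open neighborhood $O$ on which $\alpha$ and $\beta$ are at least some $c>0$. Fix $B>0$ with $3\max\beta/B\le2c$. For $\eta\le1/B$, put

$$\psi(x)=\log\frac{x^2+B\eta}{2}\le0,\qquad r=\frac{x^2}{x^2+B\eta}.$$

For $j=1,2,3$, the $j$th derivative of $\psi$ is $O(\eta^{-j/2})$. Taylor's formula and (3.2) give, uniformly in $w$,

$$E\Delta\psi=\eta H+O(\eta^{3/2}),\qquad H=2\alpha r+\frac\beta B(1-r)(1-2r).$$

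The function $H$ is bounded uniformly in $\eta$. Since $(1-r)(1-2r)\ge1-3r$, we have $H\ge c/B$ on $O$.

Now $\Delta(\chi\psi)=\chi\Delta\psi+\psi\Delta\chi+\Delta\chi\Delta\psi$. The last term has expectation $O(\eta^{3/2})$. Because $\psi\le0$, the second term satisfies

$$\psi\,E\Delta\chi=\psi\big(-\eta\chi_0'(L)\|b\|^2+O(\eta^2)\big)\ge-O\big(\eta^2\log(1/\eta)\big).$$

Stationarity therefore gives $\int\chi H\,d\mu^\eta\le O(\eta^{1/2})$. By (3.4), the part of the support outside $O$ has vanishing mass. The claim follows.

If $\mathcal G$ were empty, the choice $\chi=1$ would give a contradiction. So $\mathcal G$ is the set of minimizers of $L$, by Lemma 3.2. The claim now gives $\mu^\eta(L\ge\min L+\delta)\to0$ for every $\delta>0$. □

To compare stable equilibria, we take $k=2$. For the moment we assume only (3.1). Write $w=(\cos\theta,\sin\theta)$ and $u=(-\sin\theta,\cos\theta)$, and define

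$$K(\theta,p)=E\Big[\int_0^{u\cdot Z}e^{pr}\,dr;\ w\cdot Z\le0\Big].$$

Then

$$K(\theta,0)=-\frac{dL}{d\theta},\qquad pK(\theta,p)=E[e^{p\,u\cdot Z};\,w\cdot Z\le0]-\mathrm{err}(w). \tag{3.5}$$

The function $K$ is continuous, and it increases strictly from $-\infty$ to $\infty$ as a function of $p$. It therefore has a unique zero $p=q(\theta)$. The function $q$ is continuous and $2\pi$-periodic, and it has the sign of $dL/d\theta$.

**Definition 3.4.** A *potential* is a function $U$ on $R$ with $U'=q$. It need not be periodic. Let $\Delta\theta\in(-\pi,\pi]$ be the signed angle of one step of (1.2). The *current* is

$$J=\frac1{2\pi\eta}\int E\Delta\theta\,d\mu^\eta .$$

For real $x\ne y$, put $J_{xy}=J^+$ if $x<y$ and $J_{xy}=J^-$ if $x>y$.

The function $U$ is the one-dimensional form of the potential of Freidlin and Wentzell [9]. See Faggionato and Gabrielli [1] for other processes on the circle. We derive the estimates that we need directly from stationarity.

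**Lemma 3.5.** *Assume (3.1) and $k=2$. Let $x\ne y$ and $\varepsilon>0$, and let $U^*$ be the maximum of $U$ between $x$ and $y$. There is an open arc $O$ containing $x$ such that, for all small $\eta$,*

$$J_{yx}\le e^{(U(y)-U(x)+\varepsilon)/\eta}, \tag{3.6}$$

$$\mu^\eta(O)\le e^{(U(y)-U(x)+\varepsilon)/\eta}+J_{xy}\,e^{(U^*-U(x)+\varepsilon)/\eta}. \tag{3.7}$$

**Proof.** After reflecting the plane if necessary, we may assume that $x<y$. Let $\bar\mu$ be the $2\pi$-periodic extension of $\mu^\eta$ to $R$. Every continuous, exponentially decaying function $F$ satisfies

$$\int_RE\Big[\frac1\eta\int_\theta^{\theta+\Delta\theta}F(r)\,dr\Big]d\bar\mu(\theta)=J\int_RF(r)\,dr. \tag{3.8}$$

Indeed, the function $\sum_jF(\theta+2\pi j)-(2\pi)^{-1}\int_RF$ has a periodic primitive, and the mean increment of this primitive under $\mu^\eta$ is zero.

Fix $\delta>0$, and put $f(\theta)=U(\theta)-U(y)+\delta(\theta-y)$ on $[x,y]$. Extend $f$ to a $C^1$ function that is affine near $\pm\infty$ and tends to $-\infty$ there, with

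$$f'\ge q+\delta\ \text{ on }(-\infty,y],\qquad f\le f(x)+\delta\ \text{ on }(-\infty,x],\qquad f\le\delta\ \text{ on }[y,\infty).$$

To do this, let $f'$ pass to a large positive constant over a short interval to the left of $x$, and to a negative constant over a short interval to the right of $y$.

For $F=e^{f/\eta}$, the expectation in (3.8) equals

$$e^{f(\theta)/\eta}\,E\int_0^{\Delta\theta/\eta}e^{(f(\theta+\eta r)-f(\theta))/\eta}\,dr=e^{f(\theta)/\eta}\big(K(\theta,f'(\theta))+o(1)\big),$$

uniformly in $\theta$. To see this, note that by (3.2) the ratio $\Delta\theta/\eta$ is at most $\pi\|Z\|$ in absolute value. For each fixed $Z$, it converges to $u\cdot Z\,1_{\{w\cdot Z\le0\}}$ uniformly in $\theta$. Also, $f'$ is bounded and uniformly continuous. Dominated convergence applies by (3.1).

The function $K(\theta,f'(\theta))$ is bounded on $R$, and has a positive lower bound on $(-\infty,y]$. Choose a short interval $O\subset(-\infty,y]$ around $x$ on which $f\ge f(x)-\delta$. For small $\eta$, (3.8) gives

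$$c\,\mu^\eta(O)\,e^{(f(x)-\delta)/\eta}-J\int_Re^{f/\eta}\le Ce^{\delta/\eta},$$

with $c,C>0$ independent of $\eta$. Furthermore,

$$|O|\,e^{(f(x)-\delta)/\eta}\le\int_Re^{f/\eta}\le Ce^{\max f/\eta}.$$

We have $f(x)=U(x)-U(y)-\delta(y-x)$ and $\max f\le U^*-U(y)+\delta$. Both estimates follow when $\delta$ is small enough. □

**Lemma 3.6.** *If $Z\sim N_2(m,\Sigma)$, then $\mathcal G$ is nonempty and $\mu^\eta$ concentrates on $\mathcal G$.*

**Proof.** After an orthogonal change of coordinates, $\Sigma=\mathrm{diag}(\lambda_1,\lambda_2)$ with $\lambda_1\le\lambda_2$, and $m_1,m_2\ge0$. By Lemma 3.3, we may assume that $m_1>0$.

*Step 1: the right half-circle.* At an equilibrium, (3.3) gives

$$m_1=\frac{h(t)}{\sigma}(\lambda_1-\lambda(w))\cos\theta .$$

If $\cos\theta\ge0$, this forces $\cos\theta>0$ and $\lambda(w)<\lambda_1$, and then $\mathcal G=\{w\}$. On the other hand, $L$ has a minimizer in the first quadrant, because taking absolute values of the coordinates preserves $\sigma$ and does not decrease $m\cdot w$.

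Thus $[-\pi/2,\pi/2]$ contains exactly one equilibrium $\theta_0$. It lies in $[0,\pi/2)$ and is the only point of $\mathcal G$. We have $q<0$ on $[-\pi/2,\theta_0)$ and $q>0$ on $(\theta_0,\pi/2]$. Normalize $U(\theta_0)=0$ and put $D=U(\pi/2)>0$. By (3.4), it remains to show that the closed left half-circle has vanishing mass.

*Step 2: two reflection inequalities.* Put $\omega=u^T\Sigma w/\sigma=(\lambda_2-\lambda_1)\sin\theta\cos\theta/\sigma$. Completing the square gives

$$E[e^{p\,u\cdot Z};\,w\cdot Z\le0]=e^{p\,u\cdot m+p^2u^T\Sigma u/2}\,\Phi(-t-p\omega).$$

Divide by $\Phi(-t)$, take logarithms, and divide by $p$. By (3.5), the resulting expression

$$Q=u\cdot m+\tfrac p2\,u^T\Sigma u-\omega\int_0^1h(t+rp\omega)\,dr$$

has the sign of $K(\theta,p)$, which is the sign of $p-q(\theta)$. This also holds at $p=0$, where $K=\Phi(-t)Q$. With $\zeta=\int_0^1h'(t+rp\omega)\,dr\in(0,1)$, we find

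$$\frac{\partial Q}{\partial m_1}=-\sin\theta\Big(1+\zeta\,\frac{(\lambda_2-\lambda_1)\cos^2\theta}{\sigma^2}\Big),\qquad\frac{\partial Q}{\partial m_2}=\cos\theta\Big(1-\zeta\,\frac{(\lambda_2-\lambda_1)\sin^2\theta}{\sigma^2}\Big).$$

Both brackets are positive, since $\sigma^2=\lambda_1+(\lambda_2-\lambda_1)\sin^2\theta$. These formulas hold for every $m\in R^2$. So an increase in $m_1$ moves $q(\theta)$ strictly in the direction of $\sin\theta$, and an increase in $m_2$ moves it in the direction of $-\cos\theta$.

Reflection in the coordinate axes gives

$$q(\pi-\theta;m_1,m_2)=-q(\theta;-m_1,m_2),\qquad q(-\theta;m_1,m_2)=-q(\theta;m_1,-m_2).$$

Consequently,

$$\big(q(\theta)+q(\pi-\theta)\big)\sin\theta>0\quad\text{whenever }\sin\theta\ne0, \tag{3.9}$$

$$\big(q(\theta)+q(-\theta)\big)\cos\theta\le0. \tag{3.10}$$

*Step 3: the shape of $U$.* By (3.9), $U(\pi-\theta)-U(\theta)$ decreases strictly to zero on $[0,\pi/2]$. Similarly, $U(-\pi-\theta)-U(\theta)$ increases strictly from zero on $[-\pi/2,0]$. Hence $U>0$ on $[\pi/2,\pi]$ and on $[-\pi,-\pi/2]$.

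Integrating (3.10) gives $U(-\pi/2)\ge D$, and $U(\pi+r)\ge U(\pi-r)$ for $0\le r\le\pi/2$. Hence $U>0$ on $[\pi,3\pi/2]$ as well.

*Step 4: the left half-circle.* First let $x\in[\pi,3\pi/2]$. Then $U(x)>U(\theta_0)$. By periodicity of $q$, also

$$U(x)-U(\theta_0+2\pi)=U(x-2\pi)>0.$$

For each $\eta$, the quantity $J_{xy}$ vanishes for at least one of $y=\theta_0$ and $y=\theta_0+2\pi$. By (3.7), $x$ has a neighborhood of vanishing mass.

Now let $x=\pi-\theta$ with $\theta\in[0,\pi/2]$. For $z\in[\theta_0,\pi/2]$, we have $U(z)-U(x)\le D-U(x)<D$. For $z=\pi-\theta'$ with $\theta<\theta'\le\pi/2$, Step 3 gives

$$U(z)-U(x)<U(\theta')-U(\theta)\le\int_0^{\pi/2}q^+=D.$$

So $U^*=\max_{[\theta_0,x]}U$ satisfies $U^*-U(x)<D$. Estimate (3.6), applied to the pair $(-\pi/2,\theta_0)$, gives $J^-\le e^{(\varepsilon-D)/\eta}$. Estimate (3.7), applied to the pair $(x,\theta_0)$, then gives

$$\mu^\eta(O)\le e^{(\varepsilon-U(x))/\eta}+e^{(U^*-U(x)-D+2\varepsilon)/\eta}.$$

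For small $\varepsilon$, this tends to zero. Compactness of the left half-circle finishes the proof. □

We can now prove the main result of this section.

**Theorem 3.7.** *Let $Z\sim N_k(m,\Sigma)$, and consider algorithm (1.2). Suppose that $k=2$, or that $m$ is orthogonal to an eigenvector for the least eigenvalue $\lambda_1$ of $\Sigma$.*

*(i) As $\eta\to0$, the measure $\mu^\eta$ concentrates on the global minimizers of $L$. The limit $\mathcal E_0=\lim_{\eta\to0}\mathcal E(\eta)$ exists, and*

$$\mathcal E_0\le R(a)<\sqrt e\,\Phi(-a).$$

*(ii) We have $\mathcal E_0=\Phi(-a)$, or equivalently $\mu^\eta\to\delta_{w^*}$ weakly, if and only if*

$$\Sigma m=\nu m\quad\text{for some }\nu\text{ with }\ \nu\Big(1-\frac{a}{h(a)}\Big)\le\lambda_1 .$$

*(iii) For $m=(a,0)$ and $\Sigma=\mathrm{diag}(1,s^2)$, we have $\mathcal E_0\to R(a)$ as $s\to0$. Hence neither $R(a)$ nor $\sqrt e$ can be lowered in (i), even for $k=2$.*

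**Proof.** Part (i) follows from Lemmas 2.1, 3.2, 3.3 and 3.6.

For (ii), note that $t(w)=a$ on the sphere only at $w^*$. So both properties are equivalent to $w^*\in\mathcal G$. The vector $\Sigma w^*$ is parallel to $m$, and $\lambda(w^*)>0$. By (3.3), the equation $b(w^*)=0$ therefore forces $w^*$ to be parallel to $m$, which means that $m$ is an eigenvector. Conversely, suppose that $\Sigma m=\nu m$. Then $b(w^*)$ is both parallel and orthogonal to $w^*$, so it vanishes, and $\lambda(w^*)=\nu(1-a/h(a))$.

For (iii), let $s<1$ and $v\in\mathcal G$. The first coordinate of (3.3) gives $a^2=(1-\lambda(v))\,t\,h(t)$, where $0<\lambda(v)\le s^2$. Hence $t(v)\to t_a$ as $s\to0$. □

The hypothesis of Theorem 3.7 holds in any dimension when the least eigenvalue is repeated. Part (ii) with $\Sigma=\mathrm{Id}$ contains the conjecture in [13]. It also shows that the optimal vector is lost whenever $m$ is not an eigenvector of $\Sigma$. The extremal example in (iii) is the example simulated in [13], with the uninformative coordinate rescaled. Its limit is optimal exactly when $s^2\ge1-a/h(a)$.

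## 4. Failure of the Normalized Perceptron for Nearly Gaussian Input Vectors

Proposition 2.2 gives the standard algorithm a constant factor for every positive log-concave density. We now show that the normalized algorithm has no such guarantee.

Fix $a>0$ and $\tau\ge1$. Let $Y$ have the density

$$f_Y(y)=\frac{2}{1+\tau}\begin{cases}\varphi(y-a),&y\ge a,\\[2pt]\varphi\big((y-a)/\tau\big),&y<a.\end{cases}$$

Let $X\sim N(0,1)$ be independent of $Y$. For $0<s<1$, put

$$Z=(sY,X). \tag{4.1}$$

This distribution is log-concave and satisfies (3.1). The weight vectors $(1,0)$ and $(-1,0)$ have errors $p_0$ and $1-p_0$, where

$$p_0=P(Y\le0)=\frac{2\tau}{1+\tau}\,\Phi(-a/\tau).$$

For $\tau=1$, the distribution is normal, and Theorem 3.7(ii) gives $\mu^\eta\to\delta_{(1,0)}$ for every $s<1$. Since $f_Y(y)\ge\frac2{1+\tau}\varphi(y-a)$, the total variation distance from (4.1) to this normal distribution is at most $(\tau-1)/(\tau+1)$.

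**Theorem 4.1.** *Let $a>0$ and $\tau>1$. There is $s_0>0$ such that, for the inputs (4.1) with any $s<s_0$, the normalized algorithm satisfies*

$$\mu^\eta\to\delta_{(-1,0)}\ \text{ weakly},\qquad\mathcal E(\eta)\to1-p_0\qquad(\eta\to0).$$

*On the same inputs, the standard algorithm satisfies $\limsup M_n/n\le e\,p_0$ a.s.*

**Proof.** The last assertion is Proposition 2.2.

The law of $Z$ is symmetric in the first axis. By uniqueness, so is $\mu^\eta$, and hence $J=0$. Also, $q$ is odd, so $U$ is even and periodic. Normalize $U(0)=0$. By (3.7) with $y=\pi$ and compactness, it suffices to show that $\pi$ is the only minimizer of $U$ on $[0,\pi]$.

Put $\ell=\sqrt{2\log(1/s)}$. All limits below are taken as $s\to0$, and constants may depend on $a$ and $\tau$.

*Step 1: a uniform bound on $q$.* Consider the square

$$\{z:\ -s\ell\le w\cdot z\le0,\ \ s\ell\le u\cdot z\le2s\ell\}.$$

Its points satisfy $\|z\|\le3s\ell$, so the density of $Z$ on it is at least $e^{-C\ell^2}$. Its area is at least $e^{-\ell^2}$ once $\ell\ge1$. Thus its probability is at least $e^{-C_1\ell^2}$, uniformly in $\theta$.

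For $p=C_1\ell/s$, the expectation in (3.5) is therefore at least one, which gives $q(\theta)<p$. Replacing $u$ by $-u$ gives $q(\theta)>-p$. Hence $|s\,q(\theta)/\ell|\le C_1$.

*Step 2: the limit of $q$.* Fix $\theta\in(0,\pi)$ with $\theta\ne\pi/2$. A mistake means that $X=-sY\cot\theta-T$ with $T\ge0$, and then $u\cdot Z=-sY/\sin\theta-T\cos\theta$. Take $p=v\ell\sin\theta/s$, where $v$ is fixed and has the sign of $\cos\theta$. Then

$$E[e^{p\,u\cdot Z};\,w\cdot Z\le0]=E\Big[e^{-v\ell Y}\int_0^\infty e^{-pr\cos\theta}\varphi(sY\cot\theta+r)\,dr\Big]. \tag{4.2}$$

The inner integral is at most $\varphi(0)/(p\cos\theta)$. On $\{|Y|\le1/s\}$, and for small $s$, it is at least $e^{-1}\varphi(|\cot\theta|+1)/(p\cos\theta)$. Both bounds are $s^{1+o(1)}$.

By completing the square, both $Ee^{-v\ell Y}$ and $E[e^{-v\ell Y};|Y|\le1/s]$ equal $s^{-\tau^2v^2+o(1)}$ if $v>0$, and $s^{-v^2+o(1)}$ if $v<0$. So (4.2) equals

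$$s^{1-\tau^2v^2+o(1)}\ \text{ if }\theta<\pi/2,\qquad s^{1-v^2+o(1)}\ \text{ if }\theta>\pi/2.$$

On the other hand, $\mathrm{err}(w)\to1/2$. By (3.5) and the monotonicity of $K$ in $p$,

$$\frac{s\,q(\theta)}{\ell}\to\begin{cases}\tau^{-1}\sin\theta,&0<\theta<\pi/2,\\-\sin\theta,&\pi/2<\theta<\pi.\end{cases}$$

By Step 1 and dominated convergence, uniformly on $[0,\pi]$,

$$\frac{s\,U(\theta)}{\ell}\to\begin{cases}\tau^{-1}(1-\cos\theta),&0\le\theta\le\pi/2,\\ \tau^{-1}+\cos\theta,&\pi/2\le\theta\le\pi.\end{cases}$$

Since $\tau>1$, the limit attains its minimum only at $\pi$. Thus, for small $s$, all minimizers of $U$ on $[0,\pi]$ lie in $[2\pi/3,\pi]$.

*Step 3: the minimizer is $\pi$.* Let $2\pi/3\le\theta<\pi$. Since $E[X;X\le r]=-\varphi(r)$, we have

$$K(\theta,0)\ge|\cos\theta|\,E\varphi(sY\cot\theta)-s\sin\theta\,E|Y|.$$

Moreover, $E\varphi(sY\cot\theta)\ge\varphi(1)P(|Y|\le\sin\theta)\ge c\sin\theta$, with $c>0$ independent of $s$ and $\theta$. Therefore

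$$K(\theta,0)\ge(c/2-sE|Y|)\sin\theta>0$$

for small $s$. So $U'=q<0$ on $[2\pi/3,\pi)$, and $\pi$ is the only minimizer. □

Taking $\tau$ close to $1$ and $a$ large makes both the distance to normality and $p_0$ as small as we like. Step 3 also applies when $\tau=1$. So $-w^*$ is already a stable equilibrium for those normal inputs, and the comparison of potentials in Lemma 3.6 is what excludes it.

## 5. Conclusions and Future Research

For two normal populations with opposite means and a common covariance matrix, the standard perceptron stays within the factor $\sqrt e$ of the Bayes error in the long run. Under the hypothesis of Theorem 3.7, normalization with a vanishing learning rate has the same worst-case factor, and it reaches the Bayes error only under the eigenvector condition of that theorem. For log-concave inputs, the normalized weight process can be geometrically ergodic and yet have a steady state that misclassifies nearly every input.

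We have not proved Theorem 3.7 when $k\ge3$, the least eigenvalue is simple, and its eigenvector is not orthogonal to $m$. We conjecture that it remains true in this case. A proof would need a substitute for the reflection inequalities (3.9) and (3.10) on a sphere. We also do not know the best constant in Proposition 2.2. Our results place it between $\sqrt e$ and $e$.

## References

[1] A. Faggionato and D. Gabrielli, A representation formula for large deviations rate functionals of invariant measures on the one dimensional torus, Ann. Inst. H. Poincaré Probab. Statist. 48 (2012), 212-234.

[2] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973), 335-343.

[3] C. Gentile, The robustness of the $p$-norm algorithms, Mach. Learn. 53 (2003), 265-299.

[4] F. Rosenblatt, Principles of Neurodynamics, Spartan Books, 1962.

[5] J.-C. Fort and G. Pagès, Asymptotic behavior of a Markovian stochastic algorithm with constant step, SIAM J. Control Optim. 37(5) (1999), 1456-1482.

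[6] J. J. Moré and D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4 (1983), 553-572.

[7] J. L. Doob, Stochastic Processes, Wiley, New York, 1953.

[8] M. Biehl, A. Ghosh and B. Hammer, Dynamics and generalization ability of LVQ algorithms, J. Mach. Learn. Res. 8 (2007), 323-360.

[9] M. I. Freidlin and A. D. Wentzell, Random Perturbations of Dynamical Systems, 3rd ed., Springer, 2012.

[10] M. Mohri and A. Rostamizadeh, Perceptron mistake bounds, arXiv:1305.0208, 2013.

[11] N. Barkai, H. S. Seung and H. Sompolinsky, On-line learning of dichotomies, Advances in Neural Information Processing Systems 7 (1994), 303-310.

[12] R. M. Burton, H. G. Dehling and R. S. Venema, Perceptron algorithms for the classification of non-separable populations, Commun. Stat. - Stoch. Models 13(2) (1997), 205-222.

[13] R. S. Venema, Geometric ergodicity of the normalized perceptron algorithm for the classification of non-separable Gaussian input vectors, Adv. Appl. Stat. 46(1) (2015), 37-55.

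[14] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241, 2024.
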